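# Counting the oscillations of Newton-like inertial algorithms: a sharp nonlinear variational ergodic theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like correction terms are added to inertial algorithms to damp their oscillations. We ask how many oscillations remain for a general maximally monotone operator that has a zero. We study the inertial Newton-like form of Halpern's iteration in a Hilbert space, with a fixed Yosida parameter and viscous damping $\alpha/k$, $\alpha>1$. We prove that the $p$-variation of the iterates is bounded by a constant times the initial distance $R$ to the solution set, uniformly in the operator and the dimension, if and only if $p\ge2$ and $(\alpha-1)p>1$. For $\alpha>3/2$ there are thus $\mathcal O(R^2/\varepsilon^2)$ oscillations of size $\varepsilon$. In high dimension, no convergent deterministic resolvent method improves this order. The upper bound holds for every nonexpansive map with a fixed point in a Hadamard space, and it extends the Jones–Ostrovskii–Rosenblatt inequality to Wittmann's nonlinear ergodic theorem. For composite convex minimization, we prove the same quadratic variation bound for a Tikhonov-regularized proximal gradient method whose values converge at the rate $o(1/k^2)$. By contrast, the algorithm of Attouch and László can oscillate infinitely often in infinite dimension, whatever its Newton coefficient.

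**Key words.** Hadamard spaces, Halpern iteration, Hessian damping, inertial proximal algorithms, maximally monotone operators, nonlinear ergodic theorem, quadratic variation, Tikhonov regularization

**AMS subject classifications.** 47H05, 47H09, 47H25, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator with $S=A^{-1}(0)\ne\emptyset$. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_{\lambda A})/\lambda$. To find a point of $S$, Attouch and László [3] proposed the algorithm

$$(\mathrm{PRINAM})\qquad x_{k+1}+sA_{\lambda_{k+1}}(x_{k+1})=x_k+\alpha_k(x_k-x_{k-1})-\beta\big(A_{\lambda_k}(x_k)-A_{\lambda_{k-1}}(x_{k-1})\big),$$

where $\alpha_k\to1$ and $\lambda_k$ grows like $k^2$. The last term is a Newton-like correction, whose purpose is to attenuate oscillations. The support for this effect in [3] is numerical. We ask whether a fast algorithm can be guaranteed to oscillate only a bounded number of times, whatever the operator.

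For a sequence $x=(x_k)_{k\ge1}$ in a metric space, let $N_\varepsilon(x)$ be the supremum of the integers $N$ for which there are indices

$$m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N\quad\text{with}\quad d(x_{m_i},x_{n_i})\ge\varepsilon\ \text{ for all } i.$$

This is the number of oscillations of size $\varepsilon$. It is controlled by the $p$-variation:

$$V_p(x)=\sup_{k_0<k_1<\dots<k_n}\Big(\sum_{i=1}^nd(x_{k_{i-1}},x_{k_i})^p\Big)^{1/p},\qquad \varepsilon^pN_\varepsilon(x)\le V_p(x)^p. \tag{1.1}$$

Our guide is the system with a fixed Yosida parameter

$$\ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\big(A_\lambda(x(t))\big)+\frac\beta tA_\lambda(x(t))=0 .$$

Its discrete counterpart is the following Newton-like inertial proximal algorithm: $x_0=x_1=u$ and, for $k\ge1$,

$$(\mathrm{NIPA})\qquad x_{k+1}=x_k+\frac{k-1}{k+\alpha-1}\Big(x_k-x_{k-1}-\beta\big(A_\lambda(x_k)-A_\lambda(x_{k-1})\big)\Big)-\frac{\beta}{k+\alpha-1}A_\lambda(x_k).$$

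This is a known form of Halpern's iteration. Our main result determines exactly which uniform variation bounds it satisfies. In particular, for $\alpha>3/2$ and $0<\beta\le2\lambda$,

$$\sum_i\|x_{k_{i+1}}-x_{k_i}\|^2\le C(\alpha)\operatorname{dist}(u,S)^2\quad\text{for every choice of } k_1<k_2<\cdots . \tag{1.2}$$

### 1.1. Hessian damping and oscillations

Correction terms of this kind come from Hessian-driven damping in convex optimization [1]. In [3] they are combined with the regularization technique of Attouch and Peypouquet [5]. The outcome is weak convergence, together with

$$\|x_{k+1}-x_k\|=\mathcal O(1/k),\qquad\sum_kk\|x_{k+1}-x_k\|^2<+\infty.$$

These estimates do not limit the number of oscillations, since $\sin(\log\log k)$ satisfies both. In fact, we show that (PRINAM) can have $N_1(x)=+\infty$ in infinite dimension, even for a subdifferential. Failure of strong convergence is known for the proximal point method [14] and for FISTA [30].

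### 1.2. Halpern's iteration

Halpern [15] introduced the iteration that averages $Tx_k$ with a fixed anchor $u$, where $T$ is nonexpansive. Its strong convergence for weights of order $1/k$ is due to Wittmann [29] in Hilbert spaces and to Saejung [27] in Hadamard spaces. For its equivalence with corrected inertial schemes, see [11, 26, 28].

The case $\alpha=2$, $\beta=2\lambda$ of (NIPA) is Kim's accelerated proximal point method [18]. It satisfies $\|A_\lambda(x_k)\|\le\operatorname{dist}(u,S)/(\lambda k)$ [18, 23], which is the optimal worst-case residual [26]. Inequality (1.2) covers this method.

### 1.3. Link with ergodic theory

When $T$ is linear and $\alpha=2$, the iterates are the ergodic means $\frac1k\sum_{i<k}T^iu$. They have no uniform rate of convergence. Nevertheless, Jones, Ostrovskii, and Rosenblatt [17] proved that their quadratic variation is at most a universal constant times $\|u\|$. Related inequalities are in [9, 13]. Avigad and Rute [6] bounded the oscillations of linear ergodic means in uniformly convex spaces.

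For nonlinear $T$, the uniform information on the convergence of the iterates that we know of consists of rates of metastability [19, 20, 22]. Such rates locate a long interval on which the iterates are almost constant. They are weaker than bounds on $N_\varepsilon$; see Kohlenbach and Safarik [21]. Fluctuation bounds for other algorithms under compactness assumptions are studied in [25]. To our knowledge, (1.2) is the first variational inequality for Wittmann's theorem.

The proof in [17] uses the spectral measure of $u$. We replace it by the increments of an energy along the Tikhonov path. The monotonicity of that path and its comparison with the iterates are classical ideas [10, 15, 19, 22], as is the separation of long and short variations [9, 13]. The new step is the control of the short variations without linearity.

### 1.4. Tikhonov regularization

Adding a vanishing Tikhonov term is one of the perspectives proposed in [3]. For convex minimization, strong convergence results for such inertial methods appear in [2, 4, 31]. Our contribution in that setting is a uniform quadratic variation bound that holds together with Nesterov's rate.

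### 1.5. Organization of the paper

Section 2 contains the main theorem, a lower bound for all deterministic resolvent methods, and the counterexample for (PRINAM). Section 3 treats convex minimization. Section 4 lists some remaining questions. Two elementary lemmas are proved in the appendix.

## 2. Oscillations of the Newton-like inertial algorithm

### 2.1. An anchored formulation

Set $a=\alpha-1>0$ and $T=I-\beta A_\lambda$. Since $A_\lambda$ is $\lambda$-cocoercive, $T$ is nonexpansive for $0<\beta\le2\lambda$, and $\operatorname{Fix}T=S$. Multiplying (NIPA) by $k+a$ gives

$$(k+a)x_{k+1}-kTx_k=(k-1+a)x_k-(k-1)Tx_{k-1}.$$

For $k=1$ the right-hand side equals $au$. Hence (NIPA) is equivalent to

$$x_1=u,\qquad x_{k+1}=\frac a{k+a}\,u+\frac k{k+a}\,Tx_k . \tag{2.1}$$

**Theorem 2.1.** *Let $\alpha>1$, $\lambda>0$, $0<\beta\le2\lambda$, and $1\le p<+\infty$. Let $(x_k)$ be generated by* (NIPA), *and set $R=\operatorname{dist}(u,S)$.*

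(i) *If $p\ge2$ and $(\alpha-1)p>1$, then $V_p(x)\le CR$, where $C$ depends only on $\alpha$ and $p$. In particular, if $\alpha>3/2$, then*

$$N_\varepsilon(x)\le C(\alpha)\,R^2/\varepsilon^2\quad\text{for all }\varepsilon>0 .$$

(ii) *If $p<2$ or $(\alpha-1)p\le1$, then the supremum of $V_p(x)$ over all finite-dimensional problems with $R\le1$ is infinite.*

Part (i) does not need a linear structure. A Hadamard space is a complete geodesic space in which two points on the sides of a geodesic triangle are never farther apart than the corresponding points of the Euclidean triangle with the same side lengths. Closed convex subsets of Hilbert spaces are examples. The fixed point set of a nonexpansive map in a Hadamard space is closed and convex. If it is nonempty, every point has a unique projection onto it [7]. We read (2.1) as defining a point on the geodesic $[u,Tx_k]$.

**Theorem 2.2.** *Let $(X,d)$ be a Hadamard space, and let $T:X\to X$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$. Let $x^*$ be the projection of $u\in X$ onto $\operatorname{Fix}T$, and set $R=d(u,x^*)$. For $a>0$, the sequence* (2.1) *converges to $x^*$. If $p\ge2$ and $ap>1$, then*

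$$V_p(x)\le C(a,p)\,R.$$

*Remark 1.* Theorem 2.2 applies to splitting methods. Let $A,B$ be maximally monotone, assume that $A+B$ has a zero, and take $T=(2J_{\lambda A}-I)(2J_{\lambda B}-I)$. Then $J_{\lambda B}x_k$ converges strongly to a zero of $A+B$. It satisfies the same variation bound because $J_{\lambda B}$ is nonexpansive.

### 2.2. Geometric interpretation

For $\theta\ge0$, let $T_\theta x$ be the point of $[u,Tx]$ at distance $d(u,Tx)/(1+\theta)$ from $u$. Thus $x_{k+1}=T_{a/k}x_k$. Define the radial energy

$$E_\theta(x)=(1+\theta)\,d(u,T_\theta x)^2 .$$

When two points are pulled toward $u$ with different strengths, their distance may increase. The next lemma bounds this increase by a difference of radial energies.

**Lemma 2.3.** *For all $x,y\in X$ and $\theta,\eta\ge0$,*

$$(1+\theta)(1+\eta)\,d(T_\theta x,T_\eta y)^2+(\theta-\eta)\big(E_\theta(x)-E_\eta(y)\big)\le d(x,y)^2 . \tag{2.2}$$

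*Proof.* Take a Euclidean comparison triangle for $(u,Tx,Ty)$ with vertices $0$, $(1+\theta)\xi$, and $(1+\eta)\zeta$. Then $|\xi|=d(u,T_\theta x)$, $|\zeta|=d(u,T_\eta y)$, and $d(T_\theta x,T_\eta y)\le|\xi-\zeta|$. Expanding squares gives

$$|(1+\theta)\xi-(1+\eta)\zeta|^2=(1+\theta)(1+\eta)|\xi-\zeta|^2+(\theta-\eta)\big((1+\theta)|\xi|^2-(1+\eta)|\zeta|^2\big).$$

The left-hand side equals $d(Tx,Ty)^2\le d(x,y)^2$. ∎

We apply (2.2) to two points of the Tikhonov path, then to an iterate and a point of the path, and finally to two iterates.

### 2.3. Proof of Theorems 2.1 and 2.2

In this subsection, $C$ denotes constants that depend only on $a$ and $p$. For $j\geq 0$, let $I_j$ be the set of integers in $[2^j,2^{j+1}]$.

**The Tikhonov path.** By (2.2) with $\eta=\theta$, the map $T_\theta$ is $(1+\theta)^{-1}$-Lipschitz. For $\theta>0$, let $z(\theta)$ be its unique fixed point. Put $z(0)=x^*$ and $\psi(\theta)=(1+\theta)d(u,z(\theta))^2$. For $\theta>\eta\ge0$, inequality (2.2) gives

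$$d(z(\theta),z(\eta))^2\le\frac{\theta-\eta}{\theta+\eta}\big(\psi(\eta)-\psi(\theta)\big). \tag{2.3}$$

Hence $\psi$ is nonincreasing, $0\le\psi\le R^2$, and $z(\theta)$ has a limit as $\theta\downarrow0$. The limit is a fixed point of $T$, since $d(z(\theta),Tz(\theta))=\theta\, d(u,z(\theta))\to0$. It lies within distance $R$ of $u$, so it is $x^*$.

For $j\ge-1$, set $z_j=z(a2^{-j})$ and $\psi_j=\psi(a2^{-j})$. The sequence $(\psi_j)$ is nondecreasing, and (2.3) implies

$$V_p\big((z_j)_{j\geq 0}\big)\le V_2\big((z_j)_{j\geq 0}\big)\le R. \tag{2.4}$$

**Distance to the path.** Let $e_k=d(x_k,z(a/k))$. Then $e_1\le R$ and

$$e_{k+1}\le(1+a/k)^{-1}e_k+d\big(z(a/k),z(a/(k+1))\big).$$

For these two consecutive parameters, the fraction in (2.3) equals $1/(2k+1)$. By the Cauchy–Schwarz inequality,

$$\sum_{2^j\le k<2^{j+1}}d\big(z(a/k),z(a/(k+1))\big)\le(\psi_{j+1}-\psi_j)^{1/2}.$$

The product of the factors $1+a/k$ over the same range is at least $1+a/2$. Therefore

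$$e_{2^{j+1}}\le\frac{2}{2+a}e_{2^j}+(\psi_{j+1}-\psi_j)^{1/2},\qquad\max_{k\in I_j}e_k\le e_{2^j}+(\psi_{j+1}-\psi_j)^{1/2}.$$

Convolution with a summable geometric sequence is bounded on $\ell^2$, so $\sum_j\max_{I_j}e_k^2\le CR^2$. In particular, $x_k\to x^*$.

For $j\ge0$, define

$$\delta_j=\max_{k\in I_j}e_k^2+\psi_{j+2}-\psi_{j-1}.$$

Using (2.3) once more, we obtain

$$\sum_{j\ge0}\delta_j\le CR^2,\qquad d(x_k,z_i)^2\le2\delta_j\quad\text{for }k\in I_j,\ \ j-1\le i\le j+2 . \tag{2.5}$$

**The radial energy.** Set $\phi_k=E_{a/k}(x_k)$. We claim that for every interval of integers $J\subset[2^j,2^{j+1})$,

$$\Big|\sum_{k\in J}(\phi_k-\psi_j)\Big|\le C\,2^j\delta_j . \tag{2.6}$$

The triangle inequality would only give an error involving $R\sqrt{\delta_j}$, which need not be summable. To obtain $\delta_j$, we compare the iterates with both a later and an earlier point of the path.

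Apply (2.2) with $x=x_k$, $\theta=a/k$, $y=z_i$, and $\eta=a2^{-i}$. This gives

$$\Big(\frac ak-\frac a{2^i}\Big)(\phi_k-\psi_i)\le d(x_k,z_i)^2-d(x_{k+1},z_i)^2 . \tag{2.7}$$

Let $i\in\{j-1,j+2\}$. By (2.5), the sum of the right-hand side over any subinterval of $J$ has absolute value at most $2\delta_j$.

For $i=j+2$, the first factor in (2.7) is at least $a2^{-j-2}$. For $i=j-1$, it is at most $-a2^{-j}$. In both cases it is monotone in $k$. Divide (2.7) by its absolute value, sum over $J$, and apply Lemma A.1. We get

$$\sum_{k\in J}(\phi_k-\psi_{j+2})\le\frac8a2^j\delta_j,\qquad\sum_{k\in J}(\psi_{j-1}-\phi_k)\le\frac2a2^j\delta_j .$$

Since $\psi_{j-1}\le\psi_j\le\psi_{j+2}$ and $\psi_{j+2}-\psi_{j-1}\le\delta_j$, this proves (2.6).

**Comparison with a shifted orbit.** Put

$$\pi_k=\prod_{1\le i<k}(1+a/i),\qquad w_k=\pi_k/k.$$

Then $\pi_k\sim k^a/\Gamma(a+1)$. The sequence $(w_k)$ is monotone, because $w_{k+1}/w_k=(k+a)/(k+1)$.

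Fix $n<m$ in $I_\ell$ and set $h=m-n$. Let $j_0$ be the least integer with $2^{j_0}\ge h$. Then $0\le j_0\le\ell$ and $2^{j_0}<2h$. Define

$$D_k=\pi_k\pi_{k+h}\,d(x_k,x_{k+h})^2.$$

Apply (2.2) to $x_k$ and $x_{k+h}$, with $\theta=a/k$ and $\eta=a/(k+h)$, and multiply by $\pi_k\pi_{k+h}$. The result is

$$D_{k+1}\le D_k+ah\,w_kw_{k+h}(\phi_{k+h}-\phi_k). \tag{2.8}$$

We sum this inequality over $2^{j_0}\le k<n$. Both $2^{j_0}$ and $2^{j_0}+h$ belong to $I_{j_0}$, so (2.5) bounds the initial term:

$$D_{2^{j_0}}\le C2^{2aj_0}\delta_{j_0}\le Ch\,2^{(2a-1)j_0}\delta_{j_0}.$$

Now let $j\ge j_0$ and let $J\subset[2^j,2^{j+1})$ be an interval. Its translate $J+h$ lies in $[2^j,2^{j+2})$. Split the translate at $2^{j+1}$, and use (2.6) together with $0\le\psi_{j+1}-\psi_j\le\delta_j$. This gives

$$\Big|\sum_{k\in J}(\phi_{k+h}-\phi_k)\Big|\le C2^j\delta_j',\qquad\text{where }\delta_j'=\delta_j+\delta_{j+1}.$$

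On $[2^j,2^{j+1})$, the weight $w_kw_{k+h}$ is monotone and at most $C2^{(2a-2)j}$. By Lemma A.1, this block contributes at most $Ch\,2^{(2a-1)j}\delta_j'$ to the sum of (2.8). Since $\pi_n\pi_m\ge2^{2a\ell}/C$, we conclude that

$$d(x_n,x_m)^2\le C\sum_{j=j_0}^{\ell}\frac h{2^j}\,2^{-2a(\ell-j)}\,\delta_j' . \tag{2.9}$$

**Summation.** We have $\sum_j\delta_j'\le CR^2$, $p\geq 2$, and $h/2^j\le1$ for $j\ge j_0$. Hölder's inequality applied to (2.9) therefore gives

$$d(x_n,x_m)^p\le CR^{p-2}\sum_{j=j_0}^\ell\frac h{2^j}2^{-ap(\ell-j)}\delta_j'\le CR^{p-2}\,\frac{m-n}{2^\ell}\sum_{j=0}^\ell2^{-(ap-1)(\ell-j)}\delta_j' .$$

Let $S_\ell$ be the $p$-variation of $(x_k)_{k\in I_\ell}$. Along any increasing sequence in $I_\ell$, the gaps $m-n$ add up to at most $2^\ell$. Since $ap>1$,

$$\sum_{\ell\ge0}S_\ell^p\le CR^{p-2}\sum_{j\ge0}\delta_j'\sum_{\ell\ge j}2^{-(ap-1)(\ell-j)}\le CR^p .$$

By (2.5), we also have $\sum_j(2\delta_j)^{p/2}\le CR^p$. Lemma A.2 and (2.4) now yield $V_p(x)\le CR$. This proves Theorem 2.2, and hence Theorem 2.1(i).

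**Sharpness.** Suppose that $p\ge2$ and $ap\le1$, so that $a<1$. Identify $\mathbb R^2$ with $\mathbb C$, and take $Ax=\mathrm i\omega x$ with $\omega>0$ and $u=1$. Then $R=1$, and $T$ is multiplication by a number $\zeta=1-\mathrm i\beta\omega+\mathcal O(\omega^2)$. With $\pi_0=0$, formula (2.1) gives

$$x_k=\sum_{j=1}^k\frac{\pi_j-\pi_{j-1}}{\pi_k}\,\zeta^{k-j}.$$

The probability measures with mass $(\pi_j-\pi_{j-1})/\pi_k$ at $j/k$ converge weakly to $a\sigma^{a-1}d\sigma$ on $[0,1]$. Hence, as $\omega\to0$ with $k\beta\omega\to t>0$,

$$x_k\to\chi(t):=a\,t^{-a}e^{-\mathrm it}\int_0^ty^{a-1}e^{\mathrm iy}\,dy .$$

As $t\to+\infty$, the integral tends to $\Gamma(a)e^{\mathrm i\pi a/2}\ne0$. Thus $|\chi((n+1)\pi)-\chi(n\pi)|\ge cn^{-a}$ for some $c>0$ and all large $n$. Since $\sum n^{-ap}=+\infty$, it follows that $V_p(x)\to+\infty$ as $\omega\to0$.

If $p<2$, apply Theorem 2.4 below with $R=1$ and $\varepsilon=(2N)^{-1/2}$. It gives problems with $V_p(x)^p\ge N(2N)^{-p/2}$, which is unbounded in $N$. This proves Theorem 2.1(ii). ∎

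*Remark 2.* For $a=1$ we have $\pi_k=k$ and $w_k=1$. Put $\Phi(n)=\sum_{1\le k<n}\phi_k$. Summing (2.8) from $k=1$, where $D_1=h\phi_h$, gives for all $n,h\geq 1$

$$\frac{n(n+h)}h\,d(x_n,x_{n+h})^2\le\Phi(n+h)-\Phi(n)-\Phi(h).$$

Thus $\Phi$ is superadditive, and its defect of additivity controls every increment. Taking $h=n$ and using $\phi_k\to R^2$, we obtain

$$\sum_{j\ge0}d(x_{2^j},x_{2^{j+1}})^2\le R^2 .$$

Both inequalities are equalities when $T$ is a linear isometry of a Hilbert space.

### 2.4. Comparison with related algorithms

#### 2.4.1. Arbitrary resolvent methods

A *resolvent method* starts from $x_1=0$. At step $k$ it selects an index $\lambda>0$ and a point $y$, receives $J_{\lambda A}y$, and outputs $x_{k+1}$. All choices are arbitrary deterministic functions of the answers received so far. Outputs may be repeated, so several evaluations per iteration are allowed.

The next result shows that the order $R^2/\varepsilon^2$ cannot be improved, even with large or adaptive steps. The proof uses a resisting oracle in the manner of [24].

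**Theorem 2.4.** *Let $N\varepsilon^2<R^2$. Consider a resolvent method on $\mathbb R^{N+1}$ such that $\operatorname{dist}(x_k,\operatorname{argmin}f)\to0$ whenever $A=\partial f$ and $f$ is a convex Lipschitz function with a minimizer. Then there is such a function for which $\operatorname{dist}(0,\operatorname{argmin}f)\le R$ and $N_\varepsilon(x)\ge N$.*

*Proof.* Choose $b>\varepsilon$ and $b_0>0$ with $b_0^2+Nb^2\le R^2$. Number the coordinates from $0$ to $N$. Start with

$$B=[-b_0,b_0]\times[-b,b]^N,\qquad f=\operatorname{dist}(\cdot,B).$$

We modify $f$ and $B$ while keeping three properties. The function $f$ is convex, nonnegative, and $1$-Lipschitz. Its zero set is the box $B$, whose zeroth edge is nondegenerate. All answers given so far lie outside $B$.

To *refine* to a closed sub-box $B'\subset B$, replace $f$ by $\max\{f,\eta\operatorname{dist}(\cdot,B')\}$ with $0<\eta\le1$. For small $\eta$, this does not change $f$ at the finitely many previous answers. Since $f$ can only increase elsewhere, those answers remain correct.

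Given a query $(\lambda,y)$, shorten the zeroth edge to obtain a box $B'$ that does not contain $\operatorname{prox}_{\lambda f}(y)$. As $\eta\to0$, the refined function tends to $f$ uniformly on bounded sets, so its proximal point tends to $\operatorname{prox}_{\lambda f}(y)$. Refine with $\eta$ so small that the new proximal point lies outside $B'$, and return that point.

Set $k_0=1$ and proceed in $N$ phases. At the start of phase $i$, choose $c_i\in\{-b,b\}$ at distance at least $b$ from the $i$th coordinate of $x_{k_{i-1}}$. Refine by reducing the $i$th edge of $B$ to $\{c_i\}$. Then answer queries as above until some output $x_{k_i}$ has its $i$th coordinate within $b-\varepsilon$ of $c_i$.

Each phase ends. Otherwise, the functions would increase to a convex $1$-Lipschitz function that is consistent with all answers. Its set of minimizers would be the nonempty intersection of the boxes, and the method would fail to approach this set.

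The function obtained after phase $N$ has all its minimizers in the ball of radius $R$. For this function, $\|x_{k_i}-x_{k_{i-1}}\|\ge\varepsilon$ for $1\le i\le N$. ∎

#### 2.4.2. The proximal point method

For $Ax=\mathrm i\omega x$ on $\mathbb C$, the proximal point iterates with step $\lambda$ started at $1$ are $(1+\mathrm i\lambda\omega)^{-k}$. As $\omega\to0$, they follow the unit circle for arbitrarily many turns. This method therefore has no uniform bound on $N_\varepsilon$, even in the plane.

#### 2.4.3. The algorithm (PRINAM)

The anchor in (2.1) comes from the exact balance between the coefficients of (NIPA). We now show that a Newton-like correction alone does not bound the oscillations. The statement covers all the parameter regimes for which weak convergence is proved in [3].

**Theorem 2.5.** *Let $s,r,\lambda>0$, $\beta\ge0$, and $\kappa\in[0,2]$. Let $t_k=rk+q$ be nonzero for $k\ge3$. Consider* (PRINAM) *for $k\geq 2$, with $\alpha_k=(t_k-1)/t_{k+1}$ and $\lambda_k=\lambda k^\kappa$. There exist a convex Lipschitz function $f$ on $L^2(\mathbb R)$, minimized at $0$, and starting points $x_1=x_2$ such that, for $A=\partial f$,*

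$$x_k\rightharpoonup0\qquad\text{and}\qquad\|x_k\|\to1 .$$

*In particular, $N_1(x)=+\infty$.*

*Proof.* We prescribe the values $v_k=A_{\lambda_k}(x_k)$ and then construct $f$. The orbit will drift through infinitely many directions at almost constant norm, as in the examples of [12, 16].

**I. A curve.** Let $U(\tau)=(2/\pi)^{1/4}e^{-(\cdot-\tau)^2}\in L^2(\mathbb R)$, so that $\langle U(\tau),U(\tau+h)\rangle=e^{-h^2/2}$. For $\tau\ge1$, set $\rho(\tau)=1+1/\tau$ and $\gamma(\tau)=\rho(\tau)U(\tau)$.

As $\tau\to+\infty$, we have $\gamma(\tau)\rightharpoonup0$ and $\|\gamma(\tau)\|\to1$. Moreover, $\|\gamma'(\tau)\|$ decreases to $1$ and $\gamma''$ is bounded. For $h\ge0$,

$$\begin{aligned}\langle\gamma'(\tau),\gamma(\tau+h)-\gamma(\tau)\rangle&=\frac{\rho(\tau)-\rho(\tau+h)e^{-h^2/2}}{\tau^2}+\rho(\tau)\rho(\tau+h)\,he^{-h^2/2}\\&\ge\tfrac13\min\{h,\tau^{-2}\}.\end{aligned} \tag{2.10}$$

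The inequality follows from the second term when $h\le1$, and from the first when $h\ge1$.

**II. An orbit.** Let $K$ be a large integer. For $k\ge K$, set

$$\tau_k=\log\log k,\qquad\sigma_k=\frac1{\log k},\qquad g_k=\gamma'(\tau_k),\qquad v_k=-\frac{\sigma_k}{srk^2}\,g_k .$$

For $k<K$, set $v_k=v_K$. Below, implied constants are independent of $K$, and $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $k\ge K$.

We have $\tau_{k+1}-\tau_k=\sigma_k/k+\mathcal O(\sigma_k/k^2)$ and $\sigma_{k+1}-\sigma_k=\mathcal O(\sigma_k^2/k)$. Hence

$$v_{k+1}-v_k=\frac{2\sigma_k}{srk^3}\big(g_k+o(1)\big)\qquad(k\ge K). \tag{2.11}$$

Starting from a point $x_1=x_2$ to be chosen, define $(x_k)$ by (PRINAM) with $A_{\lambda_k}(x_k)$ replaced by $v_k$. Put $Y_k=t_k(x_k-x_{k-1})$. For $k\ge3$,

$$Y_{k+1}=(1-1/t_k)Y_k+Q_k,\qquad Q_k=-t_{k+1}\big(sv_{k+1}+\beta(v_k-v_{k-1})\big).$$

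For $k\ge K$,

$$Q_k=\frac{\sigma_k}kg_k+\mathcal O(\sigma_k/k^2)=\gamma(\tau_{k+1})-\gamma(\tau_k)+\mathcal O(\sigma_k/k^2). \tag{2.12}$$

For $3\le k\le K$ we have $Y_k=-b_kv_K$, where $(b_k)$ does not depend on $K$ and satisfies $b_{k+1}=(1-1/t_k)b_k+st_{k+1}$. The difference $b_k-\frac{sr^2}{2r+1}k^2$ satisfies the same recursion with a bounded forcing term, so it is $\mathcal O(k)$. Therefore $Y_K=c_K\sigma_Kg_K$ with $c_K=\frac r{2r+1}+o(1)$.

Define $c_{k+1}=c_k+(r-c_k)/t_k$ for $k\ge K$. For large $K$, all these numbers lie in $[\frac r{2r+2},r]$. The error $\xi_k=Y_k/\sigma_k-c_kg_k$ satisfies $\xi_K=0$ and, by (2.12),

$$\|\xi_{k+1}\|\le\Big(1-\frac1{2t_k}\Big)\|\xi_k\|+\frac{o(1)}{t_k}.$$

By induction, $Y_k=\sigma_k(c_kg_k+o(1))$.

The increments of $x_{k-1}+Y_k$ are exactly $Q_k$. By (2.12), the sequence $x_{k-1}+Y_k-\gamma(\tau_k)$ converges, with remainder $\mathcal O(\sigma_k/k)$. Changing $x_1$ translates the whole orbit, so we may choose it to make the limit zero. Then $x_k=\gamma(\tau_k)+\mathcal O(\sigma_k)$, which gives $x_k\rightharpoonup0$ and $\|x_k\|\to1$.

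Set $P_k=x_k-\lambda_kv_k$. For $k\ge K$ and $\kappa\le2$, the sequence $\lambda_kv_k$ is $\mathcal O(\sigma_k)$ and has increments $o(1)\sigma_k/k$. Thus

$$P_k=\gamma(\tau_k)+\mathcal O(\sigma_k),\qquad P_{k+1}-P_k=\frac{\sigma_k}{rk}\big(c_kg_k+o(1)\big). \tag{2.13}$$

**III. Convex interpolation.** For $k\ge K$, put $f_k=\sum_{i\ge k}\langle v_i,P_i-P_{i+1}\rangle$. By (2.13), $f_k$ lies between two positive multiples of $\sigma_k^2/k^2$. We claim that

$$f_l\ge f_k+\langle v_k,P_l-P_k\rangle\qquad\text{for all }k,l\ge K. \tag{2.14}$$

We first choose a large number $M$, and then take $K$ large in terms of $M$.

If $l\ge Mk$, both $\tau_l-\tau_k$ and $\tau_k^{-2}$ are at least $\frac12\sigma_k\log M$. By (2.10) and (2.13),

$$-\langle v_k,P_l-P_k\rangle\ge\frac{\sigma_k^2}{srk^2}\Big(\frac{\log M}6-C\Big)\ge f_k .$$

Since $f_l>0$, (2.14) holds in this case.

If $l\le k/M$, then $\|P_l-P_k\|\le C\sigma_l\log(k/l)$. The right-hand side of (2.14) is then at most $C\sigma_l^2k^{-2}(1+\log(k/l))$. For large $M$, this is at most $f_l$.

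If $k/M<l<Mk$, then $g_i=g_k+o(1)$ for all $i$ between $k$ and $l$. By (2.11) and (2.13), $\langle v_{j+1}-v_j,P_{i+1}-P_i\rangle>0$ for all $i,j$ in this range. The difference between the two sides of (2.14) equals

$$\sum_{i=k}^{l-1}\langle v_i-v_k,P_{i+1}-P_i\rangle\ \text{ if } l\ge k,\qquad\sum_{i=l}^{k-1}\langle v_k-v_i,P_{i+1}-P_i\rangle\ \text{ if } l<k.$$

Both sums are nonnegative, which proves (2.14).

Now define

$$f(x)=\sup_{k\ge K}\{f_k+\langle v_k,x-P_k\rangle\}.$$

This function is convex and $\|v_K\|$-Lipschitz. By (2.14), $f(P_k)=f_k$ and $v_k\in\partial f(P_k)$ for $k\ge K$.

For $k<K$, we have $P_k=P_K+h_kv_K$ with

$$h_k=\lambda_K-\lambda_k+\sum_{i=\max\{k+1,3\}}^Kb_i/t_i.$$

Since $b_i/t_i\to+\infty$, all the $h_k$ are nonnegative for large $K$. By the Lipschitz bound, the supremum defining $f(P_k)$ is then attained at the index $K$. So $v_k\in\partial f(P_k)$ for these indices too.

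It follows that $(\partial f)_{\lambda_k}(x_k)=v_k$ for every $k$, and $(x_k)$ is the sequence generated by (PRINAM). Letting $k\to\infty$ in the definition of $f$ gives $f\ge0$. Since $P_k\rightharpoonup0$, weak lower semicontinuity gives $f(0)\le\lim f_k=0$.

Finally, $\|x_l-x_k\|^2\to1+\|x_k\|^2$ as $l\to\infty$, so $N_1(x)=+\infty$. ∎

## 3. The convex case

We now show that the optimal order of oscillations is compatible with Nesterov's rate. Let $F=f+g$, where $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and $g:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Assume that $\operatorname{argmin}F\ne\emptyset$.

Take $s>0$ with $sL\le1$, and let $c>0$ and $t_k=1+r(k-1)$. Starting from $x_1=v_1=u$, define for $k\ge1$

$$\begin{cases}y_k=x_k+(v_k-x_k)/t_k,\\ x_{k+1}=\operatorname{prox}_{sf}\big(y_k-s\nabla g(y_k)\big),\\ w_{k+1}=x_k+t_k(x_{k+1}-x_k),\\ v_{k+1}=(t_kw_{k+1}+cu)/(t_k+c).\end{cases} \tag{3.1}$$

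For $c=0$ this is an accelerated proximal gradient method of FISTA type [8]. For $k\ge2$, eliminating $v_k$ and $w_k$ gives

$$y_k=x_k+\frac{t_{k-1}(t_{k-1}-1)}{t_k(t_{k-1}+c)}(x_k-x_{k-1})-\frac{c}{t_k(t_{k-1}+c)}(x_k-u).$$

Thus $c>0$ adds a Tikhonov term of order $1/k^2$. No explicit Newton correction is used.

### 3.1. Convergence and oscillation estimates

**Theorem 3.1.** *Under the assumptions above, let $0<r<1/2$ and $c>0$. Let $x^*$ be the projection of $u$ onto $\operatorname{argmin}F$, and set $R=\|u-x^*\|$. There is a constant $C$, depending only on $r$ and $c$, such that the sequence* (3.1) *has the following properties.*

(i) *$V_2(x)\le CR$. Hence $N_\varepsilon(x)\le C^2R^2/\varepsilon^2$ for all $\varepsilon>0$.*

(ii) *$x_k\to x^*$ strongly, and $\|x_{k+1}-x_k\|=o(1/k)$.*

(iii) *$F(x_k)-\min F\le CR^2/(sk^2)$ for $k\ge2$, and $F(x_k)-\min F=o(1/k^2)$.*

*Proof.* By translation, assume that $u=0$.

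**I. The Tikhonov path.** For $\mu>0$, let $G_\mu(x)=2\mu F(x)+\|x\|^2$. Let $z(\mu)$ be its minimizer, and put $\psi(\mu)=\|z(\mu)\|^2$. Strong convexity gives

$$G_\mu(x)-G_\mu(z(\mu))\ge\|x-z(\mu)\|^2. \tag{3.2}$$

Let $\eta<\mu$. Adding the optimality inequalities for $z(\eta)$ and $z(\mu)$ shows that $F(z(\mu))\le F(z(\eta))$. Consequently,

$$\|z(\mu)-z(\eta)\|^2\le G_\eta(z(\mu))-\min G_\eta\le\psi(\mu)-\psi(\eta). \tag{3.3}$$

Taking $x=x^*$ in (3.2) gives $2\mu(F(z(\mu))-\min F)+\psi(\mu)\le R^2$. So $\psi$ is nondecreasing and bounded by $R^2$. By (3.3), $z(\mu)$ converges as $\mu\to+\infty$. Its limit is a minimizer of norm at most $R$, hence equals $x^*$.

For $j\in\mathbb Z$, set $z_j=z(s4^j)$ and $\psi_j=\psi(s4^j)$. By (3.3), $V_2((z_j)_{j\geq 0})\le R$.

**II. The discrete energy.** We use the proximal gradient inequality [8, Lemma 2.3]:

$$2s\big(F(x_{k+1})-F(\zeta)\big)\le\|y_k-\zeta\|^2-\|x_{k+1}-\zeta\|^2\qquad\text{for all }\zeta\in\mathcal H.$$

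Fix $\xi\in\operatorname{dom}F$ and take $\zeta=(1-1/t_k)x_k+\xi/t_k$. By convexity,

$$2st_k^2\Big[F(x_{k+1})-F(\xi)-\Big(1-\frac1{t_k}\Big)\big(F(x_k)-F(\xi)\big)\Big]\le\|v_k-\xi\|^2-\|w_{k+1}-\xi\|^2. \tag{3.4}$$

For $k=1$, terms carrying the factor $1-1/t_k=0$ are omitted.

Put $\theta_k=c/t_k$, so that $w_{k+1}=(1+\theta_k)v_{k+1}$. Expanding squares and using the convexity of $\|\cdot\|^2$, we find

$$(1+\theta_k)\|w_{k+1}-\xi\|^2=(1+\theta_k)^2\|v_{k+1}-\xi\|^2+\theta_k\big(\|w_{k+1}\|^2-\|\xi\|^2\big)-\theta_k^2\|\xi\|^2,$$

$$\|w_{k+1}\|^2\ge t_k\|x_{k+1}\|^2-(t_k-1)\|x_k\|^2 .$$

Define

$$\mu_k=\frac{st_k(t_k+c)}c,\qquad H_k=G_{\mu_k}-G_{\mu_k}(\xi),\qquad\mathcal E_k(\xi)=cH_k(x_{k+1})+(1+\theta_k)^2\|v_{k+1}-\xi\|^2 .$$

Multiplying (3.4) by $1+\theta_k$ and using the two relations above gives

$$\mathcal E_k(\xi)\le c\Big(1-\frac1{t_k}\Big)H_k(x_k)+(1+\theta_k)\|v_k-\xi\|^2+\theta_k^2\|\xi\|^2. \tag{3.5}$$

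In particular, $\mathcal E_1(\xi)\le(1+c+c^2)\|\xi\|^2$.

Let $\nu=\min\{\frac c{1+c},\frac{1-2r}2\}\in(0,\frac12)$. For $k\ge2$, define

$$\eta_k=\mu_{k-1}-\frac{(t_k-1)(\mu_k-\mu_{k-1})}{1-\nu}.$$

Writing $t=t_{k-1}$ and using $r<1/2$, we have

$$(t_k-1)(\mu_k-\mu_{k-1})=\frac{sr}c(t+r-1)(2t+r+c)\le2r\mu_{k-1}.$$

Hence $\nu\mu_{k-1}\le\eta_k\le\mu_{k-1}$. The definition of $\eta_k$ is chosen so that

$$\Big(1-\frac1{t_k}\Big)H_k=\Big(1-\frac\nu{t_k}\Big)H_{k-1}+\frac{1-\nu}{t_k}\big(G_{\eta_k}(\xi)-G_{\eta_k}\big).$$

Also, $\nu\le c/(1+c)$ implies $1+\theta_k\le(1-\nu/t_k)(1+\theta_{k-1})^2$. Substituting both relations into (3.5) gives, for $k\ge2$,

$$\mathcal E_k(\xi)\le\Big(1-\frac\nu{t_k}\Big)\mathcal E_{k-1}(\xi)+\frac c{t_k}\big(G_{\eta_k}(\xi)-\min G_{\eta_k}\big)+\frac{c^2}{t_k^2}\|\xi\|^2. \tag{3.6}$$

**III. Estimates.** Fix $n\ge1$, take $\xi=z(\mu_n)$, and put $\rho_n=\mathcal E_n(z(\mu_n))$. By (3.2),

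$$\rho_n\ge c\|x_{n+1}-z(\mu_n)\|^2+\|v_{n+1}-z(\mu_n)\|^2. \tag{3.7}$$

We have $rk\le t_k\le k$, and therefore $\prod_{i=k+1}^n(1-\nu/t_i)\le2(k/n)^\nu$. Iterating (3.6) and using (3.3), we obtain

$$\rho_n\le C\Big(R^2n^{-\nu}+\sum_{k=2}^n\Big(\frac kn\Big)^\nu\,\frac{\psi(\mu_n)-\psi(\eta_k)}k\Big). \tag{3.8}$$

Both $\mu_k$ and $\eta_k$ are comparable to $sk^2$. So there is an integer $m=m(r,c)\geq 1$ such that $\eta_k$ and $\mu_{k-1}$ lie in $[s4^{j-m},s4^{j+m}]$ whenever $k\in I_j$ and $k\ge2$. Define

$$\delta_\ell=R^22^{-\nu\ell}+\sum_{j=0}^\ell2^{-\nu(\ell-j)}(\psi_{\ell+m}-\psi_{j-m}).$$

Since $(\psi_j)$ is nondecreasing with values in $[0,R^2]$,

$$\sum_{\ell\ge0}\delta_\ell\le R^2\sum_{i\ge0}2^{-\nu i}(1+i+2m)\le CR^2 .$$

By (3.8), $\rho_{k-1}\le C\delta_\ell$ for $k\in I_\ell$ with $k\ge2$. Together with (3.7) and (3.3), this gives

$$\|x_k-z_\ell\|^2+\|v_k-z_\ell\|^2\le C\delta_\ell\qquad(k\in I_\ell). \tag{3.9}$$

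This also holds for $k=1$, because $\delta_0\ge R^2$. In particular, $x_k\to x^*$ and $\|v_k\|\le CR$.

For $2^\ell\le k<2^{\ell+1}$, estimate (3.9) yields

$$t_k\|x_{k+1}-x_k\|=\|v_{k+1}-x_k+\theta_kv_{k+1}\|\le C\sqrt{\delta_\ell}+CR2^{-\ell}\le C\sqrt{\delta_\ell}.$$

This proves (ii). It also shows that the length of $(x_k)_{k\in I_\ell}$, and hence its $2$-variation, is at most $C\sqrt{\delta_\ell}$. Lemma A.2 and (3.9) now give (i).

Finally, $G_{\mu_n}(x_{n+1})\le\min G_{\mu_n}+\rho_n/c\le G_{\mu_n}(x^*)+\rho_n/c$. Hence

$$2\mu_n\big(F(x_{n+1})-\min F\big)\le\rho_n/c+R^2-\|x_{n+1}\|^2 .$$

The right-hand side is at most $CR^2$ and tends to zero. This proves (iii). ∎

## 4. Conclusion, perspectives

The attenuation of oscillations can be guaranteed uniformly over all maximally monotone operators with a zero.

1. For $\alpha>3/2$ and $0<\beta\le2\lambda$, (NIPA) makes $\mathcal O(R^2/\varepsilon^2)$ oscillations of size $\varepsilon$. In high dimension, this order is optimal among convergent deterministic resolvent methods.
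2. The bound is compatible with acceleration. It holds for Kim's method, which has the optimal residual, and for the convex algorithm (3.1), which has the rate $o(1/k^2)$.
3. In both algorithms the bound comes from the anchor. The Newton-like correction of (PRINAM) does not provide it in infinite dimension.

We have not determined the best constant in (1.2), and we do not know whether it is attained by linear operators. Theorem 2.5 does not conflict with the planar experiments of [3], and we have not settled whether (PRINAM) has an oscillation bound that depends only on its parameters, the relative oscillation size, and the dimension. Inexact resolvents and anchored extragradient methods are natural next cases.

## Appendix A. Auxiliary results

**Lemma A.1.** *Let $J$ be a finite interval of integers. Suppose that $|\sum_{k\in J'}c_k|\le M$ for every subinterval $J'\subset J$. If $(w_k)_{k\in J}$ is monotone with values in $[0,W]$, then $|\sum_{k\in J}w_kc_k|\le WM$.*

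*Proof.* We have $\sum_kw_kc_k=\int_0^W\sum_{\{k:\,w_k>t\}}c_k\,dt$, and each set $\{k:w_k>t\}$ is an interval. ∎

**Lemma A.2.** *Let $(x_k)_{k\ge1}$ and $(z_j)_{j\ge0}$ be sequences in a metric space, and let $p\geq 1$. Let $S_j$ be the $p$-variation of $(x_k)_{k\in I_j}$, and let $b_j=\max_{k\in I_j}d(x_k,z_j)$. Then*

$$V_p(x)^p\le\sum_jS_j^p+3^{p-1}\Big(V_p(z)^p+2\sum_jb_j^p\Big).$$

*Proof.* Take $k_0<\dots<k_n$ and put $j_i=\lfloor\log_2k_i\rfloor$. The pairs with $j_{i-1}=j_i$ contribute at most $\sum_jS_j^p$. For the other pairs,

$$d(x_{k_{i-1}},x_{k_i})\le b_{j_{i-1}}+d(z_{j_{i-1}},z_{j_i})+b_{j_i}.$$

Among these pairs, each $j$ occurs at most once as a left index and at most once as a right index. Taking $p$th powers and summing gives the result. ∎
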